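# Escaping Zero Gradient Regions: Near-Optimal Memory by Regularised Local Search in Ergodic POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-gradient methods that learn the memory of a finite state controller often stop at controllers that remember too little. We show that enough internal states and a fixed sparse wiring remove this obstacle from a regularised form of the average reward. The world need only be ergodic under uniformly random actions. Every approximate second-order stationary point that scores no worse than the uniform controller nearly attains the best reward that a history-dependent policy can guarantee from every initial state. When actions affect only the reward, and the predictive dimension is fixed, the number of internal states and the learning time are polynomial in the mixing time and the length of history required. In general our bounds are exponential. Without the wiring the result fails for every number of internal states.

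## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) must learn what to remember as well as how to act. Aberdeen and Baxter (2002) learn both by ascending the average reward of a finite state controller (FSC). Their guarantees are local. They also identify *zero gradient regions*, in which the internal states, or I-states, are so alike that changing the memory appears useless. Their empirical remedy is to use many I-states with sparse random connections.

We show that these two ingredients can yield a global guarantee. Our controller has a dense trainable table, but occasionally follows a fixed sparse wiring. Its objective is the average reward less penalties for extreme probabilities and uneven use of I-states. There are three results.

- Without the wiring, a memoryless controller can be a poor strict local maximum, however many I-states there are (Theorem 1).
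- With the wiring and enough I-states, every approximate second-order stationary point reachable by ascent from the uniform controller is near-optimal (Theorem 2).
- Local search finds such a point from one trajectory, in time polynomial in the number of I-states (Theorem 3). It needs no model, world resets, access to the hidden state or auxiliary prediction task.

The proof shows that an I-state which merges histories with different consequences gives the objective a direction of positive curvature. The wiring lets the Hessian see consequences $n$ steps ahead, where $n$ is the predictive dimension of the world. Linear algebra then shows that information invisible for $n$ steps remains nearly useless for much longer.

When actions affect only the reward, a number of I-states polynomial in $m$, for fixed $n$, competes with all policies that use $m$ steps of history. Storing that history would take exponentially many. For controlled worlds our size bound is exponential, and the contribution is the absence of poor stopping points. The results concern the objective and controller defined below, rather than the unmodified algorithms of Aberdeen and Baxter.

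## 2. POMDPs with Internal-State

The world has finite sets of states $\mathcal S$, actions $\mathcal U$ and observations $\mathcal Y$. Its transition probabilities are $q(j|i,u)$, its observation probabilities are $\nu(y|j)$, and its rewards are $r(i,u)\in[0,1]$. We write $\operatorname{avg}$ for a uniform average.

**Assumption 1.** Any two rows of $(\operatorname{avg}_u q(\cdot|\cdot,u))^\tau$ are within total variation distance $1/2$.

Such a $\tau$ exists whenever the world has a single recurrent class under uniformly random actions and that class is aperiodic.

The world is *passive* if $q$ does not depend on $u$. Examples include filtering, prediction and recalling a cue along a forced corridor. We treat two versions together. In the *general version*, the controller reads the symbol $x=(u,y)$, consisting of the executed action and the next observation. In the *passive version*, available for passive worlds, it reads only $x=y$. The alphabet of symbols is $\mathcal X$.

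Let $T_{u,x}(i,j)$ be the probability that action $u$ in state $i$ produces state $j$ and symbol $x$. Put $T_x=\operatorname{avg}_uT_{u,x}$. In both versions, $T_{u,x}$ is $T_x$ times a scalar in $[0,|\mathcal U|]$.

Let $\mathcal V\subseteq\mathbb R^{\mathcal S}$ be the smallest subspace that contains the constants and all $r(\cdot,u)$, and is invariant under every $T_x$. Let $n$ bound its dimension. This *predictive dimension* (cf. Littman et al., 2001) is at most $|\mathcal S|$ and may be much smaller.

Our benchmark is
$$
\eta_m=\max_{\text{policies}}\ \min_{i_0}\ \frac1m\,\mathbb E\sum_{t<m}r(i_t,u_t),
$$
where policies may be randomised and history-dependent. Concatenating policies shows that $m\eta_m$ is superadditive, so $\eta_m\to\eta^*:=\sup_m\eta_m$. The limit $\eta^*$ is the supremum of the long-term average rewards that can be guaranteed from every initial state.

### 2.1 The Controller

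The I-states are a set $\mathcal G$ of size $N$ and a rest state $0$. A *context* $c=(g,x)$ consists of the I-state and the latest symbol. An *option* $a=(h,u)\in\mathcal G\times\mathcal U$ specifies the next I-state and an action. There are $M=N|\mathcal U|$ options. The trainable table is
$$
\chi(a|c)\propto\exp\phi_{c,a},
$$
and $\chi(h|c)$ denotes its marginal on $\mathcal G$. The *wiring* is a fixed permutation $\sigma_x$ of $\mathcal G$ for each symbol.

From context $(g,x)$ there are three kinds of move.

- A *rest move* goes to I-state $0$ and takes a uniform action.
- A *wired move* goes to $\sigma_x(g)$ and takes a uniform action.
- A *draw* samples $(h,u)$ from $\chi(\cdot|g,x)$ and goes to $h$. It executes $u$, except that with probability $1/H$ it takes a uniform action.

From $g\in\mathcal G$ these have probabilities $1/H$, $\rho$ and $\gamma=1-1/H-\rho$. From $g=0$ the controller draws with probability $1/H_0$ and otherwise rests. Its average reward is $\eta(\chi)$.

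A *spell* is a maximal run of rest moves, and an *episode* is a maximal run of other moves. Their lengths are independent and geometric, with means $H_0$ and $H$.

Call $h$ *separated* if distinct words of length at most $L$, including the empty word, lead from $h$ to distinct I-states along the wiring.

**Assumption 2.** All but at most $\sqrt N$ I-states in $\mathcal G$ are separated.

### 2.2 The Objective

Write $z_{c,a}=M\chi(a|c)$. Give context $c=(g,x)$ the weight $w_c=1/(2N|\mathcal X|)$ if $g\in\mathcal G$, and $w_c=1/(2|\mathcal X|)$ if $g=0$. The weights sum to one. The first penalty is
$$
R=\sum_cw_c\operatorname{avg}_a\psi(z_{c,a}),\qquad \psi(z)=\lambda/z+\lambda'z^4 .
$$

The second penalty uses a *reference run*. In the passive version this is the real run. In the general version it is the controller fed with independent uniform symbols, which requires no access to the world. Let $p_h$ be the stationary fraction of its draws that select $h$, and put
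$$
B=\Lambda\operatorname{avg}_{h\in\mathcal G}f(Np_h),\qquad f(s)=\sqrt{1+(s-1)^2}-1 .
$$
The objective is
$$
J=\eta-R-B .
$$

Given $m\ge1$ and $0<\epsilon\le1/4$, set
$$
\begin{gathered}
H_0=\lceil4\tau/\epsilon\rceil,\qquad H=\lceil(H_0+m)/\epsilon\rceil,\qquad \zeta=\frac1{\kappa H^4},\qquad \Lambda=\frac{n|\mathcal X||\mathcal U|K}{\zeta},\\
\rho=1/\Lambda,\qquad L=C_1n,\qquad \lambda=\Lambda^{-4L},\qquad \lambda'=\lambda^{14n},\qquad N_0=\lceil(\lambda')^{-C_2}\rceil .
\end{gathered}\tag{1}
$$
Here $C_1,C_2$ are large absolute integers. In the passive version $\kappa=K=1$. In the general version
$$
\kappa=(H|\mathcal U|)^{H^2},\qquad K=|\mathcal X|^{\lceil H\ln(1/\zeta)\rceil}.
$$
The uniform table has $B=0$ and $R=\lambda+\lambda'$, so it has $J\ge-1$.

For $N\ge N_0$, independent random permutations satisfy Assumption 2 with probability at least $1-N^{-1/4}$. To see this, expose the at most $t=(L+1)|\mathcal X|^L$ wired moves below $h$ one at a time. A repetition has probability at most $2t^2/N$. Markov's inequality finishes the argument, since $2t^2\le N^{1/4}$.

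### 2.3 Earlier Approaches

Kar et al. (2026) prove convergence to first-order stationarity when memory and actions are learned jointly. Performance guarantees are known with a prescribed memory (Cayci et al., 2024), with short windows under an observability condition (Golowich et al., 2022), and, up to approximation errors, for recurrent networks near initialisation (Cayci & Eryilmaz, 2024).

Subramanian et al. (2022) show that a sufficiently predictive memory supports near-optimal control. Baumgartner et al. (2026) use a predictive memory to avoid poor local optima in practice. Neither shows that local search finds one.

The closest landscape results concern linear systems. Umenberger et al. (2022) obtain global convergence for filtering by adding a regulariser, and Zheng et al. (2022) escape high-order saddles in LQG control.

We borrow several ideas. Instability under splitting appears in deterministic annealing (Rose, 1998) and in duplicated hidden units (Fukumizu & Amari, 2000). The penalty $B$ is a form of load balancing (Shazeer et al., 2017). Section 6.1 is a quantitative version of the short-word test for equivalence of probabilistic automata (Tzeng, 1992).

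## 3. Zero Gradient Regions

Size and regularisation alone do not suffice.

**Theorem 1.** *Remove the wired moves by setting $\rho=0$. There is a passive POMDP with eight states and $\eta^*=1$ in which, for every $N$, the uniform table is a strict local maximum of $J$ over tables $\chi$ and has $\eta=1/2$.*

*Proof.* Use the passive version. The world holds the last three bits of an independent fair sequence. The newest bit is observed, and the reward is one when the action equals the oldest. Thus $\tau=3$ and $\eta^*=1$.

Perturb the uniform table by $\Delta$. The I-state before move $t-2$ is independent of $x_{t-2}$. Expand the correlation between $x_{t-2}$ and $u_t$ in the three move kernels at times $t-2,t-1,t$. An unperturbed kernel depends on its context only through whether the I-state is $0$, and $\Delta$ does not change the probability of resting. Every term containing an unperturbed kernel therefore vanishes. Hence $\eta=1/2+O(\|\Delta\|^3)$.

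Both penalties are minimised at the uniform table, and $R$ has a positive definite Hessian there. ∎

Call $\phi$ *stable* if
$$
\|\nabla_\phi J\|_2\le N^{-15}\qquad\text{and}\qquad\nabla_\phi^2J\preceq N^{-15}I .
$$
Every local maximum is stable.

**Theorem 2.** *There are absolute constants $C_1,C_2,C$ with the following property. Under Assumptions 1 and 2, with the parameters (1) and $N\ge N_0$, every stable $\phi$ with $J\ge-1$ satisfies*
$$
\eta\ge\eta_m-C\epsilon .
$$
*In the passive version,*
$$
N_0=\big(n|\mathcal Y||\mathcal U|\tau m/\epsilon\big)^{O(n^2)}.
$$
*In the general version, $\log N_0$ is polynomial in $n,\tau,m,1/\epsilon$ and $\log(|\mathcal Y||\mathcal U|)$.*

Choosing $m$ with $\eta_m\ge\eta^*-\epsilon$ gives $\eta\ge\eta^*-(C+1)\epsilon$. The bounds contain neither $|\mathcal S|$ nor an observability constant. The sizes follow directly from (1), and Sections 4–6 prove the guarantee.

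### 3.1 Finding a Stable Point

Theorem 2 is a strict saddle property in the sense of Ge et al. (2015), so a standard ascent applies. Put $\delta=N^{-15}$.

**Algorithm 1.** Start at $\phi=0$ and repeat:

1. Estimate the gradient and Hessian of $J$ to within $\delta/10$ in norm.
2. If the estimated gradient has norm above $\delta/2$, take a small step along it.
3. Otherwise, if the estimated Hessian has an eigenvalue above $\delta/2$, take a small step along its eigenvector, with the better sign.
4. Otherwise, stop.

**Theorem 3.** *Under the hypotheses of Theorem 2, Algorithm 1 can be run on one trajectory using $N^{O(1)}$ world steps and arithmetic operations. With probability at least $1-1/N$, it returns a controller with $\eta\ge\eta_m-C\epsilon$.*

*Proof.* Lemmas 1 and 2 below bound the mixing time by $O(H)$ and, when $J\ge-1$, bound the table entries below by $N^{-4}$. Consequently, within unit distance of such a point, the first three derivatives of $J$ in $\phi$ have norm at most some $G=N^{O(1)}$.

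Use steps of length $\delta/(10G)$. By Taylor's theorem each increases $J$ by $\Omega(\delta^3/G^2)$. Since $J$ starts above $-1$ and never exceeds $1$, the algorithm stops after $N^{O(1)}$ steps at a stable point.

By Lemma 1, averages of bounded quantities over $t$ steps have mean square error $O(H/t)$ from any starting state. Thus $J$ can be estimated to any inverse polynomial accuracy and failure probability with polynomially many steps. Finite differences give the derivatives, and a union bound covers all estimates. ∎

## 4. Gradients of the Objective

Let $P$ be the transition matrix on pairs $(i,c)$. For the reference run of the general version, the world is taken to have one state.

**Lemma 1.** *In either run, two copies that make a rest move together can be coupled to meet in expected time at most $2\epsilon H$. For every signed measure $v$ of total mass zero,*
$$
\|vP^t\|_1\le2^{-\lfloor t/(4H)\rfloor}\|v\|_1 .
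$$

*Proof.* Give the copies the same spell and episode lengths. In a spell of length $k$, Assumption 1 couples the worlds within $k-1$ steps, except with probability $2^{-\lfloor(k-1)/\tau\rfloor}$. The last step then makes the contexts agree too.

Each value of $k$ has probability at most $1/H_0$, so a spell fails with probability at most $2\tau/H_0\le\epsilon/2$. The worst expected meeting time $t_*$ satisfies $t_*\le H_0+\frac\epsilon2(H+t_*)$. Hence $t_*\le2\epsilon H$.

Arbitrary copies can make a common rest move with probability at least $1/H$ per step. They therefore meet in expected time at most $2H$. Markov's inequality and iteration give the contraction. ∎

### 4.1 Derivatives

Let $\pi$ be the stationary distribution and $V$ the relative value function, normalised by $\pi V=0$. Define
$$
Q_{h,u}=r(\cdot,u)+\sum_xT_{u,x}V(\cdot,(h,x)).
$$
For an option $a=(h,u)$, let $V_a$ and $T_{a,x}$ be the averages of $Q_{h,u'}$ and $T_{u',x}$ over the executed action $u'$. Then $V_a\in\mathcal V$ and $\|V_a\|_\infty=O(H)$.

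Let $\gamma_c$ be the probability of a draw in context $c$. Define the row vector $b_c(i)=\gamma_c\pi(i,c)$, and write $|b_c|$ for its mass.

A *direction* is an array $\Delta(c,a)$ with zero row sums and entries in $[-1,1]$. Primes on functions of the table denote derivatives with respect to $\chi$. Put
$$
A_\Delta(i,c)=\gamma_c\sum_a\Delta(c,a)V_a(i),\qquad
Y_\Delta(\cdot,(h,x))=\sum_{c,u}\Delta(c,(h,u))\,b_cT_{(h,u),x}.
$$
The standard perturbation identities (Schweitzer, 1968) are
$$
\eta(\chi+\Delta)-\eta(\chi)=\pi(\chi+\Delta)A_\Delta,\qquad \pi'[\Delta]=\sum_{t\ge0}Y_\Delta P^t .
$$
They give
$$
\eta'[\Delta]=\sum_{c,a}\Delta(c,a)b_cV_a,\qquad
\eta''[\Delta_1,\Delta_2]=\sum_{t\ge0}\big(Y_{\Delta_1}P^tA_{\Delta_2}+Y_{\Delta_2}P^tA_{\Delta_1}\big).\tag{2}
$$

Let $\bar B=\Lambda\sum_hf'(Np_h)\,p_h$, with the coefficients $f'(Np_h)$ frozen at the current table. Then $B'=\bar B'$ and
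$$
B''[\Delta_1,\Delta_2]=\bar B''[\Delta_1,\Delta_2]+\Lambda N\sum_hf''(Np_h)\,p_h'[\Delta_1]\,p_h'[\Delta_2].\tag{3}
$$
Both $|f'|$ and $|f''|$ are at most one.

The stationary probability of a draw is a constant $\bar\gamma\ge1/2$. Thus $\bar B$ is the average cost of the reference run when drawing $h$ costs $\Lambda f'(Np_h)/\bar\gamma$. Formula (2) applies to it, with vectors $b_c^0$ and $V_a^0$. Here $\|V_a^0\|_\infty=O(\Lambda H)$, and $V^0_{(h,u)}$ does not depend on $u$. In the general version these vectors are scalars. In the passive version $b_c^0=b_c$ and $V_a^0\in\mathcal V$.

Finally, differentiating $\bar\gamma p_h=\sum_c|b_c^0|\chi(h|c)$ and using Lemma 1 gives
$$
\bar\gamma\,p_h'[\Delta]=\sum_{c,u}|b_c^0|\Delta(c,(h,u))+\sum_c\mu_c\,\chi(h|c),\qquad
\sum_c|\mu_c|=O(H)\sum_c|b_c^0|\,\|\Delta(c,\cdot)\|_1,\tag{4}
$$
where $\mu_c$ is the derivative of $|b_c^0|$.

### 4.2 First-Order Consequences

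From now on fix a stable $\phi$ with $J\ge-1$, so that $R+B\le2$.

The letter $\Gamma$ denotes a factor $\Lambda^{O(n)}$ whose exponent is independent of $C_1$ and $C_2$. It may change between occurrences. We choose $C_1$ large enough that every such factor is at most $1/\lambda$. A quantity is *negligible* if its magnitude is at most $(\lambda')^{-O(1)}N^{-5/4}$. We then choose $C_2$ so that all negligible quantities below are at most $\lambda/N$.

**Lemma 2.** *The following hold, and the first two require only $J\ge-1$.*

1. *$\chi(a|c)\ge N^{-4}$ and $\chi(h|c)\le N^{-1/2}/\lambda'$.*
2. *Any set of at most $N/\Lambda$ I-states in $\mathcal G$ has stationary probability $O(\zeta)$ in the real run.*
3. *Every direction satisfies $|J'[\Delta]|\le N^{-3}$ and $J''[\Delta,\Delta]\le N^{-3}$.*

*Proof.* Part 1 follows from $w_c\psi(z_{c,a})/M\le2$.

For part 2, note that $f(s)\ge s/5$ when $s\ge2$. Hence a set $A$ of the stated size has
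$$
\sum_{h\in A}p_h\le2|A|/N+10/\Lambda\le12/\Lambda .
$$
Wired moves have probability at most $\rho\le\zeta$, which settles the passive version.

In the general version, put $s=\lceil H\ln(1/\zeta)\rceil$. Any initial part of an episode containing at most $s$ symbols is at most $|\mathcal X|^s=K$ times as likely in the real run as in the reference run. This is because the move probabilities agree and each real symbol has conditional probability at most one. Later parts of episodes have stationary probability at most $e^{-s/H}\le\zeta$. So $A$ has probability at most $\rho+12K/\Lambda+\zeta=O(\zeta)$.

For part 3, move the logits along $v=\Delta/\chi$, taken entrywise. By part 1, $\|v\|_2^2\le N^{11}$. Differentiating the softmax gives
$$
J'[\Delta]=\nabla_\phi J\cdot v,\qquad
J''[\Delta,\Delta]=v^\top(\nabla_\phi^2J)v-\nabla_\phi J\cdot v^2,
$$
with $v^2$ also taken entrywise. Stability gives the claim. ∎

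Moving mass between two options of one context now yields
$$
\Big|b_c(V_a-V_{a'})-b_c^0(V_a^0-V_{a'}^0)-w_c\big(\psi'(z_{c,a})-\psi'(z_{c,a'})\big)\Big|\le N^{-3}.\tag{5}
$$

Put $D=\Lambda^{n+4}$. Call $c$ *light* if $|b_c|+|b_c^0|\le Dw_c$. All contexts $(0,x)$ are light, and at most $4N|\mathcal X|/D$ others are not.

Partition the options into cells within which both $V_a$ and $V_a^0$ vary by at most $\lambda/D$ in supremum norm. These pairs lie in a ball of radius $O(\Lambda H)$ in dimension at most $2n$. A volume argument shows that $(\Gamma/\lambda)^{2n}\le\lambda^{-4n}$ cells suffice. Call a cell *crowded* if it has at least $N\lambda^{4n}/\Lambda$ options.

An I-state $h\in\mathcal G$ is *good* if:

- it is separated;
- all its options lie in crowded cells;
- $\sum_c(w_c+|b_c|)\chi(h|c)\le2\Lambda/N$;
- for every word $x_1\ldots x_\ell$ with $1\le\ell\le n+1$, the context $(\sigma_{x_{\ell-1}}\cdots\sigma_{x_1}h,\ x_\ell)$ is light.

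Each condition excludes at most $N/\Lambda$ I-states. For the last, there are at most $(n+1)|\mathcal X|^{n+1}$ words, and each maps I-states to contexts injectively.

An edge $e=(c,a)$, with $a=(h,u)$, is *regular* if $c$ is light, $h$ is good and $z_{c,a}\ge\zeta$. Write $\chi_e=\chi(a|c)$. Let $E$ be the set of regular edges and $E_h$ those entering $h$. A move in an episode is *irregular* unless it is a draw along an edge of $E$.

**Lemma 3.**

1. *Irregular moves have stationary probability $O(\zeta)$.*
2. *In a light context, $\psi''(z_{c,a})\le\Gamma\lambda^{-1/2}$ for every option.*
3. *If $c$ is light and $h$ is good, then $\lambda'z_{c,(h,u)}^3\le2\lambda$ for every $u$.*
4. *If $(c,(h,u))$ is regular, then $b_c(V_{(h,u')}-V_{(h,u)})\le10w_c\lambda/\zeta^2$ for every $u'$.*

*Proof.* Wired moves and draws with $z<\zeta$ each have probability at most $\zeta$. Lemma 2(2) covers the other irregular moves. This proves part 1.

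In a light context, (5) shows that the values of $\psi'$ differ by at most $\Gamma$. Since $\psi'$ is increasing and the $z_{c,a}$ average one, $|\psi'(z_{c,a})|\le\Gamma$. Thus $\lambda/z^2\le\Gamma$ and $\lambda'z^3\le\Gamma$. Substituting into $\psi''=2\lambda/z^3+12\lambda'z^2$ proves part 2.

A crowded cell contains an option $a'$ with $z_{c,a'}\le|\mathcal U|\Lambda\lambda^{-4n}$, and hence $\lambda'z_{c,a'}^3\le\lambda$. If $a$ is in the same cell and $z_{c,a}\ge z_{c,a'}$, then (5) gives
$$
4\lambda'(z_{c,a}^3-z_{c,a'}^3)\le\psi'(z_{c,a})-\psi'(z_{c,a'})\le2\lambda .
$$
This proves part 3.

For two options with the same $h$, the $V^0$ term in (5) vanishes. The difference in part 4 is therefore at most $w_c(8\lambda+\lambda/\zeta^2)+N^{-3}$. ∎

## 5. Splitting I-States

For $e=(c,a)\in E_h$, let $\beta_e$ be proportional to $\chi_e|b_c^0|$, normalised to sum to one over $E_h$. If all these masses vanish, use any probability vector. Define the *defect*
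$$
d_{e,x}=\chi_eb_cT_{a,x}-\beta_e\sum_{e'=(c',a')\in E_h}\chi_{e'}b_{c'}T_{a',x}.
$$
It measures what is lost by forgetting which edge entered $h$. Clearly $\sum_{e,x}\|d_{e,x}\|_1\le2$.

Put $W_a=V_a$ in the general version and $W_a=V_a-V_a^0$ in the passive version. In both,
$$
W_{(h,u')}-W_{(h,u)}=V_{(h,u')}-V_{(h,u)}.\tag{6}
$$
A *probe* is a vector $v=\operatorname{avg}_as(a)W_a$, where $|s|\le1$ and $\operatorname{avg}_as(a)=0$.

**Lemma 4.** *For every probe $v$ and every product $T$ of at most $n$ matrices $T_x$, including the empty product,*
$$
\sum_{e\in E}\sum_x|d_{e,x}Tv|\le\Gamma\Lambda^{-L}.
$$

*Proof.* Fix a good $h$ and a symbol $x_1$. Write $T=T_{x_2}\cdots T_{x_\ell}$, and let
$$
F=\sum_{e\in E_h}|d_{e,x_1}Tv| .
$$
It suffices to show that $F\le\Gamma\Lambda^{-L}/N$.

Let $\varsigma_e$ be the sign of $d_{e,x_1}Tv$. Put $\xi_e=\varsigma_e-\sum_{e'\in E_h}\beta_{e'}\varsigma_{e'}$ on $E_h$, and $\xi=0$ elsewhere. Then $|\xi|\le2$ and
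$$
\sum_e\xi_e\chi_e|b_c^0|=0,\qquad \sum_e\xi_e\chi_eb_cT_{a,x_1}Tv=F.\tag{7}
$$
Let $c^*=(h^*,x_\ell)$, where $h^*=\sigma_{x_{\ell-1}}\cdots\sigma_{x_1}h$. This context is light. With $k_c=\sum_a\chi(a|c)\xi_{(c,a)}$, define
$$
\Delta_1(c,a)=\chi(a|c)(\xi_{(c,a)}-k_c),\qquad
\Delta_2(c,a)=\mathbf 1[c=c^*]\,s(a)/M .
$$
The first direction *writes* information into $h$. The second *reads* it further along the wiring.

**The cost of writing.** Regular edges have $z\le1/\lambda'$ by Lemma 3(3). Thus $|k_c|\le2/(\lambda'N)$, and each row of $\Delta_1$ has $\ell_1$ norm at most $4/(\lambda'N)$. By (2) and Lemma 1, $\eta''[\Delta_1,\Delta_1]$ and $\bar B''[\Delta_1,\Delta_1]$ are negligible.

In (4), the direct contribution of $\xi$ vanishes by (7). What remains is a combination of rows of $\chi$ with total coefficient mass $O(H/(\lambda'N))$. Lemma 2(1) gives
$$
\sum_g|p_g'[\Delta_1]|=O\Big(\frac H{\lambda'N}\Big),\qquad
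\max_g|p_g'[\Delta_1]|=O\Big(\frac H{(\lambda')^2N^{3/2}}\Big).\tag{8}
$$
So the last term of (3) is also negligible.

We have $z^2\psi''(z)\le12\psi(z)$ everywhere, and $\psi(z)\le3\lambda z/\zeta^2$ on regular edges. Therefore
$$
R''[\Delta_1,\Delta_1]\le O(\lambda/\zeta^2)\sum_cw_c\chi(h|c)+24R\max_ck_c^2 .
$$
Since $h$ is good,
$$
J''[\Delta_1,\Delta_1]\ge-\Gamma\lambda/N.\tag{9}
$$

**The cost of reading.** Direction $\Delta_2$ changes one context, of mass at most $\Gamma/N$ in both runs. Hence $\|Y_{\Delta_2}\|_1$, its reference analogue and $\sum_g|p_g'[\Delta_2]|$ are all at most $\Gamma/N$. Equations (2) and (3), with Lemma 3(2), give
$$
J''[\Delta_2,\Delta_2]\ge-\Gamma\lambda^{-1/2}/N.\tag{10}
$$

**The cross term.** These bounds show that three parts of $J''[\Delta_1,\Delta_2]$ are negligible:

- the terms $\sum_tY_{\Delta_2}P^tA_{\Delta_1}$ in both runs;
- the last term of (3), by (8);
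- $R''[\Delta_1,\Delta_2]$, which is at most $w_{c^*}\Gamma\lambda^{-1/2}\|\Delta_1(c^*,\cdot)\|_1$ in magnitude.

It remains to evaluate $\sum_tY_{\Delta_1}P^tA_{\Delta_2}$, less its reference analogue. By Lemma 1, times $t>N^{1/4}$ contribute negligibly.

The signed measure $Y_{\Delta_1}$ has a part at $h$, arising from $\xi$, and a part distributed by an ordinary draw, arising from $k_c$. Each has absolute mass $O(1/(\lambda'N))$. Only paths ending at $c^*$ contribute.

Consider paths that reach $h^*$ by an ordinary draw followed by $j\ge0$ wired moves. The draw must land among at most $|\mathcal X|^j$ I-states. At any fixed time, such paths have conditional probability at most
$$
\sum_{j\ge0}(\rho|\mathcal X|)^j\,\frac{N^{-1/2}}{\lambda'}\le\frac{2N^{-1/2}}{\lambda'} .
$$
Their total contribution over $t\le N^{1/4}$ is negligible.

The remaining paths start in the $\xi$ part at $h$ and make only wired moves. In the reference run of the general version they cancel, by the first identity in (7). In the passive version they are the same in both runs, so the two contributions combine to replace $V_a$ by $W_a$.

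Since $h$ is separated, the only such path with at most $L$ wired moves that reaches $c^*$ reads $x_1\ldots x_\ell$. By (7) it contributes $\gamma\rho^{\ell-1}F$. Longer paths contribute at most $\Gamma\rho^L/N$, because draws enter $h$ with probability at most $2\Lambda/N$. Hence
$$
J''[\Delta_1,\Delta_2]\ge\gamma\rho^{\ell-1}F-\Gamma\rho^L/N.\tag{11}
$$

**Stability.** Apply Lemma 2(3) to $\Delta_1+\lambda^{3/4}\Delta_2$. By (9) and (10),
$$
J''[\Delta_1,\Delta_2]\le\Gamma\lambda^{1/4}/N=\Gamma\rho^L/N .
$$
Comparing with (11), and absorbing $\rho^{-n}$ into $\Gamma$, gives $F\le\Gamma\Lambda^{-L}/N$. ∎

## 6. From Short Histories to Long Ones

### 6.1 An Almost Invariant Subspace

Regard row vectors as functionals on $\mathcal V$, with norm
$$
\|b\|_*=\sup\{|bv|:v\in\mathcal V,\ \|v\|_\infty\le1\}\le\|b\|_1 .
$$
John's ellipsoid theorem provides a Euclidean norm on $\mathcal V$ with $\|v\|_\infty\le\|v\|_2\le\sqrt n\|v\|_\infty$. Orthogonality below refers to this norm. Put $\theta=\Lambda^{-4}$.

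**Lemma 5.** *There is an orthogonal projection $\Pi$ on $\mathcal V$ such that, with $\Pi^\perp=I-\Pi$ and $\bar W=\operatorname{avg}_aW_a$,*
$$
\max_x\|\Pi^\perp T_x\Pi\|_{2\to2}\le\theta,\qquad
\operatorname{avg}_a\|\Pi^\perp(W_a-\bar W)\|_2\le\theta,\qquad
\sum_{e,x}\|d_{e,x}\Pi\|_*\le\theta .
$$

*Proof.* Start with $\Pi=0$ and build an orthonormal basis for its range.

If the first inequality fails, some basis vector $o$ and symbol $x$ satisfy $\|\Pi^\perp T_xo\|_2>\theta/n$. Adjoin this residual, normalised.

If the second fails, some coordinate of $\Pi^\perp(W_a-\bar W)$, in an orthonormal basis of $\mathcal V$, has average absolute value above $\theta/n$. Obtain $s(a)$ by centring the signs of this coordinate and dividing by two. The resulting probe has $\|\Pi^\perp v\|_2>\theta/(2n)$. Adjoin this residual, normalised.

The procedure stops after at most $n$ steps. Each basis vector is a linear combination of vectors $Tv$ covered by Lemma 4. Each step multiplies the largest sum of absolute coefficients by at most $\Lambda^{O(1)}$. Thus every basis vector $o$ has
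$$
\sum_{e,x}|d_{e,x}o|\le\Gamma\Lambda^{-L}.
$$
The third inequality follows when $C_1$ is large enough. ∎

A *continuation* of length $j$ from a context is a sequence of $j$ options, each followed by a symbol. Its operator $\mathbf T=\mathbf T_1\cdots\mathbf T_j$ is the product of the corresponding factors $\gamma\chi(a|c)T_{a,x}$. Summing over all continuations of one length gives
$$
\sum_{\mathbf T}\|b\mathbf T\|_*\le\|b\|_*,\tag{12}
$$
because $\|\sum_xT_{a,x}v_x\|_\infty\le\max_x\|v_x\|_\infty$.

**Lemma 6.** *For every functional $d$, starting context and length $j\le H^2$,*
$$
\sum_{\mathbf T}\|d\mathbf T\Pi\|_*\le\Lambda\|d\Pi\|_*+3\Lambda^2\theta\|d\|_* .
$$

*Proof.* By (12), the part $d\Pi$ contributes at most $\sqrt n\|d\Pi\|_*$.

For the other part, define $d_0=d\Pi^\perp$ and $d_s=d_{s-1}\mathbf T_s\Pi^\perp$. Then
$$
d_0\mathbf T=d_j+\sum_{s=1}^jd_{s-1}\mathbf T_s\Pi\,\mathbf T_{s+1}\cdots\mathbf T_j.\tag{13}
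$$
Let $S_s$ be the sum of $\|d_s\|_*$ over continuations of length $s$, and put $\theta'=\sqrt n|\mathcal U||\mathcal X|\theta$. Since $d_{s-1}=d_{s-1}\Pi^\perp$, Lemma 5 and (12) show that term $s$ in (13) has total norm at most $\theta'S_{s-1}$.

Solving (13) for $d_j$ gives $S_j\le S_0+\theta'\sum_{s<j}S_s$. As $\theta'H^2\le\Lambda\theta\le1$, it follows that $S_j\le3\sqrt n\|d\|_*$.

Now multiply (13) on the right by $\Pi$, which annihilates $d_j$. The remaining terms have total norm at most $3n\theta'j\|d\|_*\le3\Lambda^2\theta\|d\|_*$. ∎

### 6.2 The Value of What Was Forgotten

A *record* lists the symbols read and moves made since the current episode began, and ends with a draw $a=(h,u)$. Each move is listed either as wired or by the option drawn. The record's *age* is the number of moves before its last.

Let $\alpha(i)$ be the stationary probability of the record jointly with world state $i$ at its last draw. Its *gap* is
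$$
\max_{u'}\alpha\,(V_{(h,u')}-V_{(h,u)})\ge0 .
$$
This is the gain from correcting one action with full knowledge of the record.

**Lemma 7.** *The gaps of all records of age below $H^2$ sum to $O(H^3\zeta)$.*

*Proof.* By Lemma 5, Markov's inequality and (6), all but $N/\Lambda$ I-states $h$ satisfy
$$
\|\Pi^\perp(V_{(h,u')}-V_{(h,u)})\|_\infty\le2\Lambda^2\theta\quad\text{for all }u,u'.\tag{14}
$$
Discard records that end at another I-state or contain an irregular move. By Lemmas 2 and 3 their total probability is $O(H^2\zeta)$, so their gaps sum to $O(H^3\zeta)$.

For a regular edge $e=(c,a)$ into $h$,
$$
\gamma\chi_eb_cT_{a,x}=\beta_eb_{(h,x)}+\tilde d_{e,x},\qquad
\tilde d_{e,x}=\gamma d_{e,x}-\beta_e\tilde b_{(h,x)}.\tag{15}
$$
Here $\tilde b_{(h,x)}$ is the part of $b_{(h,x)}$ that arrived by an irregular move. These parts have total mass $O(\zeta)$.

Apply (15) successively along a remaining record with edges $e_0,\ldots,e_t$. This gives
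$$
\alpha=\chi_{e_t}\Big(\beta_{e_0}\cdots\beta_{e_{t-1}}b_{c_t}
+\sum_{s<t}\beta_{e_0}\cdots\beta_{e_{s-1}}\,\tilde d_{e_s,x_{s+1}}\mathbf T^{(s)}\Big),\tag{16}
$$
where $\mathbf T^{(s)}$ is the continuation from $c_{s+1}$ to $c_t$.

For a fixed context, the products of $\beta$ over all prefixes ending there sum to at most one. They are the probabilities of disjoint paths of a backward walk, which chooses an incoming edge according to $\beta$ and stops at I-state $0$.

By Lemma 3(4), the first term of (16) therefore contributes at most
$$
\sum_{e=(c,a)\in E}\chi_e\cdot10w_c\lambda/\zeta^2=O(\zeta).
$$

For the second term, fix the length of $\mathbf T^{(s)}$. By (12), the $\tilde b$ parts contribute $O(H\zeta)$. For the defects, split the final value difference using $\Pi$ and $\Pi^\perp$. Lemmas 5 and 6 bound the first part by $O(H\Lambda^2\theta)$. Equations (12) and (14) bound the second by $O(\Lambda^2\theta)$. Since $\Lambda^2\theta\le\zeta$, summing over at most $H^2$ lengths proves the lemma. ∎

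### 6.3 Proof of Theorem 2

Take a policy attaining $\eta_m$, written as a mixture of deterministic maps from observation sequences to actions. Consider one episode, begun from the stationary law of episode starts.

Compare the controller with a *hybrid* that updates its I-state in the same way. The hybrid divides the episode into blocks of $m$ moves and starts a fresh copy of the benchmark policy in each. At every draw it replaces $u$ by that policy's recommendation $u^*$, before the action noise is applied.

A block is disturbed by a rest move, wired move or random action with probability at most $3m/H\le3\epsilon$. Each block that begins therefore earns at least $m(\eta_m-3\epsilon)$ in expectation. The expected number of blocks begun is at least $H/m$. Writing $\mathcal R$ for the total reward of the episode,
$$
\mathbb E_{\rm hyb}\mathcal R\ge H(\eta_m-3\epsilon).\tag{17}
$$
The original controller starts episodes at rate $1/(H+H_0)$, and rewards are nonnegative. Hence
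$$
\mathbb E\mathcal R\le(H+H_0)\eta\le H(\eta+\epsilon).\tag{18}
$$

Telescope the relative values up to the rest move that ends the episode, as in the performance difference lemma (Kakade & Langford, 2002). The episode length has the same law for both controllers. By Lemma 1, the value of the final rest move varies by at most $2\epsilon H$ across world states. Therefore
$$
\mathbb E_{\rm hyb}\mathcal R-\mathbb E\mathcal R
\le2\epsilon H+\mathbb E_{\rm hyb}\sum_{\text{draws}}\big(V_{(h,u^*)}-V_{(h,u)}\big)(i).\tag{19}
$$
Draws of age at least $H^2$ contribute $O(H^2e^{-H})=O(1)$.

For the other draws, condition on the benchmark's private randomness. Then $u^*$ is a function of the record. In the passive version, the joint law of record and world state is unchanged by the hybrid. In the general version it is multiplied by a product of ratios of action probabilities. This product depends only on the record, which includes the executed actions, and is at most $(H|\mathcal U|)^{H^2}=\kappa$.

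Probabilities within one episode are $H+H_0$ times their stationary counterparts. By Lemma 7, these draws contribute at most
$$
(H+H_0)\,\kappa\cdot O(H^3\zeta)=O(1).
$$
Since $\epsilon H\ge1$, equations (17)–(19) give $\eta\ge\eta_m-O(\epsilon)$. ∎

## 7. Conclusion

For the regularised controllers studied here, sparse wiring turns harmful forgetting into positive curvature. With enough I-states, second-order ascent from the uniform table cannot stop until its reward is near-optimal. The same objective without the wiring can trap the ascent at its starting point.

The bounds are far too large to serve as practical parameter settings, and they are polynomial only for passive worlds of fixed predictive dimension. For controlled worlds, the exponential factors $\kappa$ and $K$ come from exploration and from the reference run. Whether a regularised objective can give polynomial bounds there remains open.

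## References

Aberdeen, D., & Baxter, J. (2002). Scaling internal-state policy-gradient methods for POMDPs. *ICML*. arXiv:2512.03204.

Baumgartner, O., Schmid, N., Cregg, L., Wallington, K., & Lygeros, J. (2026). Predictive initialization of finite-state controllers for POMDPs. arXiv:2612.15300.

Cayci, S., & Eryilmaz, A. (2024). Recurrent natural policy gradient for POMDPs. arXiv:2405.18221.

Cayci, S., He, N., & Srikant, R. (2024). Finite-time analysis of natural actor-critic for POMDPs. *SIAM Journal on Mathematics of Data Science*.

Fukumizu, K., & Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13.

Ge, R., Huang, F., Jin, C., & Yuan, Y. (2015). Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*.

Golowich, N., Moitra, A., & Rohatgi, D. (2022). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.

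Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kar, A., Chandak, S., Singh, R., Sinhahajari, S., Moulines, E., Bhatnagar, S., & Bambos, N. (2026). Policy gradient methods for non-Markovian reinforcement learning. arXiv:2605.10816.

Littman, M., Sutton, R., & Singh, S. (2001). Predictive representations of state. *NIPS*.

Rose, K. (1998). Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proceedings of the IEEE*, 86.

Schweitzer, P. (1968). Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5.

Shazeer, N., et al. (2017). Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*.

Subramanian, J., Sinha, A., Seraj, R., & Mahajan, A. (2022). Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 23.

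Tzeng, W.-G. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21.

Umenberger, J., Simchowitz, M., Perdomo, J., Zhang, K., & Tedrake, R. (2022). Globally convergent policy search for output estimation. *NeurIPS*.

Zheng, Y., Sun, Y., Fazel, M., & Li, N. (2022). Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control. arXiv:2204.00912.
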